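\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dv}{div}

\title{The $d^{1/4}$ Law for Constant Step-Size Hamiltonian Monte Carlo Needs Only a Lipschitz Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo (HMC) with the leapfrog integrator has long been expected to sample in dimension $d$ with about $d^{1/4}$ gradient evaluations. Existing proofs need a product structure or strong bounds on the third derivative of the potential. With only a Lipschitz gradient, the known rate is $d^{1/2}$. We prove the $d^{1/4}$ law for unadjusted HMC with no further smoothness. The key fact is that a leapfrog step of size $h$ moves the Gibbs measure by $O(h^3\sqrt d)$ in Wasserstein distance. For strongly convex potentials this gives the sharp bias $O(h^2\sqrt d)$. For possibly nonconvex potentials with a log-Sobolev inequality, HMC with a constant step size and a simple cycle of trajectory lengths reaches relative entropy $\varepsilon^2$ from a cold start in $\tilde O(d^{1/4}\varepsilon^{-1/2})$ gradient evaluations, at fixed condition number. Both exponents are optimal for the algorithm. The resulting total variation guarantee holds for every agent of a decentralized implementation. With the Metropolis adjustment, in contrast, the same algorithm can need $\tilde\Omega(d^{1/3})$ evaluations even from a warm start.
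\end{abstract}

\section{Introduction}

Bayesian learning requires samples from a posterior that is known only up to a constant. When the data are divided among $m$ agents, the posterior has the form
\begin{equation}
\pi(x)\propto e^{-U(x)},\qquad U=\frac1m\sum_{i=1}^mU_i,\qquad x\in\R^d,
\end{equation}
and only agent $i$ can evaluate $U_i$. Every evaluation of $\nabla U$ then costs communication as well as computation. In high dimension the usual sampler is Hamiltonian Monte Carlo (HMC) with the leapfrog integrator and a constant step size \cite{duane}.

Kungurtsev, Cobb, Javidi and Jalaian \cite{source} brought constant step-size HMC to the decentralized setting, with an approximate Metropolis test to counter the discretization bias. Assuming a bounded third derivative, they compared their chain with a centralized one, up to an error that grows exponentially with the number of iterations. They asked for a convergence guarantee for the decentralized chain itself. Behind this question lie two that already arise on a single machine. How large is the bias of a constant step size, and what does it cost to remove it by a Metropolis test?

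The classical prediction is that a step size of order $d^{-1/4}$ suffices \cite{creutz}. It has been proved for smooth product targets \cite{beskos}, and beyond products under extra hypotheses. For the unadjusted method, Mangoubi and Vishnoi \cite{mv} use a third-order regularity condition, and Camrud et al.\ \cite{camrud} reach $d^{1/4}$ for weakly interacting mean-field potentials. Chen, Gatmiry and Jiang \cite{cgj} treat the adjusted method from a warm start when the Hessian is Lipschitz in Frobenius norm. Under the same condition, Zhang, Altschuler and Chewi \cite{zac} produce the warm start with a variant of unadjusted HMC. Other recent entropy bounds for unadjusted leapfrog schemes have a larger power of $d$ \cite{bmw,persist}.

The standard hypothesis in sampling theory, however, is only that $\nabla U$ is Lipschitz. Under it the leapfrog method has been analyzed as a first-order method, with cost $d^{1/2}\varepsilon^{-1}$ for accuracy $\varepsilon$. Randomized integrators were introduced to lower this to $d^{1/3}\varepsilon^{-2/3}$ \cite{shenlee,bm}. For the overdamped Langevin algorithm, which is HMC with one leapfrog step, Pedrotti and Whalley \cite{pw} obtain $d^{1/2}\varepsilon^{-1}$ without higher derivatives. Specially designed samplers now achieve $d^{1/3}$ \cite{ccrz} and $d^{1/4}$ \cite{pbps} at high accuracy, $d^{1/6}$ in Wasserstein distance \cite{picard}, and even $d^{o(1)}$ queries \cite{openai,guo}. These results do not determine how the leapfrog algorithm behaves, and that is our subject.

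We show that the classical prediction holds for unadjusted leapfrog HMC with a Lipschitz gradient alone, and without convexity. If $\pi$ satisfies a log-Sobolev inequality with condition number $\kappa$, then $N$ cycles $Q$ of the algorithm, each costing $O(1/h)$ gradients, give
\[
\KL(\nu Q^N\,|\,\pi)\le e^{-cN/\kappa}\,\KL(\nu\,|\,\pi)+C\kappa^2\,d\,h^4\log(1/h)
\]
for every initial law $\nu$ (Theorem \ref{th:lsi}). At fixed $\kappa$ this holds for step sizes up to $d^{-1/4}$, apart from logarithms. Up to the logarithm, the bias has the same order in $d$ and $h$ as for the standard Gaussian. We also show that no constant step size achieves the rate $d^{1/4}$ once the Metropolis test is added. At fixed accuracy, the test therefore costs a power of the dimension.

The proof has three parts. First, we compare laws rather than trajectories. The error of a leapfrog step is generated by a Hamiltonian vector field, most of which leaves the Gibbs measure unchanged. We replace it by a field that has the same effect on the measure and is smaller by a factor $h$. This uses the description of Wasserstein distance by continuity equations \cite{ov,ags} and an elliptic estimate of the kind used in hypocoercivity \cite{dms}. Second, trajectories of geometrically decreasing length turn transport estimates into density estimates. Here we use the velocity shift of Bou-Rabee, Eberle and Zimmer \cite{bez} and the shifted composition method of Altschuler and Chewi \cite{ac}. A different upgrade from Wasserstein distances to divergences appears in \cite{picard}. Third, a version of the transport estimate for all moments lets us start far from equilibrium.

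\subsection{Background and Preliminaries}

Let $H(x,v)=U(x)+|v|^2/2$ and $\mu=\pi\otimes\mathcal N(0,I)\propto e^{-H}$. We write $G=\nabla U$, and $W_p$ for the Euclidean Wasserstein distance of order $p$. Markov kernels act on laws from the right. The letters $c,C$ and the symbols $\lesssim,\asymp,O(\cdot)$ refer to universal positive constants. The symbols $\tilde O,\tilde\Omega$ also hide logarithms.

\begin{assumption}\label{as:lip}
The function $e^{-U}$ is integrable and $G$ is $1$-Lipschitz.
\end{assumption}

This is assumed throughout. A general Lipschitz constant $L$ is reduced to $1$ by rescaling $x$, which replaces $h$ by $h\sqrt L$.

The agents communicate through a symmetric doubly stochastic matrix $\mathbf W$ supported on their graph. Apart from the simple eigenvalue $1$, its spectrum lies in $[-\beta,\beta]$ with $0<\beta<1$. In $R$ rounds, Chebyshev acceleration \cite{scaman} applies a polynomial $\widehat{\mathbf W}$ in $\mathbf W$ with
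\begin{equation}\label{eq:gossip}
\|\widehat{\mathbf W}-\mathbf 1\mathbf 1^T/m\|_\op\le2e^{-R\sqrt{1-\beta}}.
\end{equation}

\section{Constant Step-Size Hamiltonian Monte Carlo}

\subsection{Leapfrog Transitions}

The leapfrog map $\Phi_h(x,v)=(x',v')$ is
\begin{equation}\label{eq:leap}
x'=x+hv-\tfrac{h^2}2G(x),\qquad v'=v-\tfrac h2\big(G(x)+G(x')\big).
\end{equation}
The unadjusted kernel $P_k$ draws $v\sim\mathcal N(0,I)$ and moves $x$ to the position component of $\Phi_h^k(x,v)$. It costs $k$ gradients. The Metropolis-adjusted kernel accepts this move with probability $\min(1,e^{-\Delta H})$, where $\Delta H=H\circ\Phi_h^k-H$.

\subsection{Halving the Trajectory Length}

For $h\le1/4$, choose $n=2^J$ with $1/8<nh\le1/4$, and set
\[
Q_j=P_{2^j}P_{2^{j-1}}\cdots P_2P_1,\qquad Q=Q_J .
\]
We call $Q$ a cycle. It costs fewer than $2n\le1/(2h)$ gradients, and the step size never changes.

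The reason for halving is as follows. A trajectory of duration $t$ creates a transport error of order $th^2\sqrt d$. The next trajectory has comparable duration, so a change of order $h^2\sqrt d$ in its initial velocity absorbs that error. The last transition has a Gaussian density and can be treated exactly.

\subsection{The Algorithm}

The centralized algorithm repeats $Q$. In the decentralized version, agent $i$ holds a position $x_i$ and replaces $G$ by the gossip estimate
\[
f_i=\sum_l\widehat{\mathbf W}_{il}\nabla U_l(x_l).
\]
The agents share a random seed.

\begin{quote}
\textbf{Algorithm 1.} All agents start at the same point $x\sim\nu$. Repeat $N$ times, for $j=J,J-1,\dots,0$:
\begin{enumerate}
\item Draw a common velocity $v\sim\mathcal N(0,I)$.
\item Each agent takes $2^j$ steps \eqref{eq:leap} from $(x_i,v)$ with $f_i$ in place of $G$, and keeps the final position.
\end{enumerate}
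\end{quote}

\section{Convergence Analysis}

Proofs are in Appendix \ref{s:proofs}. We start with a single step. Comparison with the exact flow gives an error $O(h^2\sqrt d)$. At the level of laws we gain a full power of $h$, with no convexity or isoperimetry.

\begin{theorem}\label{th:step}
For $0<h\le1/4$,
\[
W_2\big((\Phi_h)_\#\mu,\mu\big)\le Ch^3\sqrt d .
\]
Moreover, with $\lambda=h^2\sqrt d\,\log(1/h)+h$, for every $p\ge2$,
\[
W_p\big((\Phi_h)_\#\mu,\mu\big)\le C\sqrt p\,h\lambda .
\]
\end{theorem}

For strongly convex potentials, this bounds the bias of ordinary HMC with a fixed trajectory length. One final cycle gives total variation.

\begin{theorem}\label{th:convex}
Let $U$ be $\kappa^{-1}$-strongly convex and $h\le1/4$. Then $P_n$ has a unique invariant law $\pi_h$ with finite second moment, and
\[
W_2(\pi_h,\pi)\le C\kappa h^2\sqrt d .
\]
For every initial law $\nu$ and every $N\ge0$,
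\begin{align*}
W_2(\nu P_n^N,\pi)&\le e^{-cN/\kappa}W_2(\nu,\pi)+C\kappa h^2\sqrt d,\\
\TV(\nu P_n^NQ,\pi)&\le Ce^{-cN/\kappa}W_2(\nu,\pi)+Ch^2\sqrt{d\,(N+\log(1/h))}.
\end{align*}
\end{theorem}

Thus $\tilde O(\kappa^{5/4}d^{1/4}\varepsilon^{-1/2})$ gradients give $W_2\le\varepsilon\sqrt\kappa$ or $\TV\le\varepsilon$, for example from the minimizer of $U$.

Theorem \ref{th:step} also applies to the OBABO scheme for kinetic Langevin dynamics, since its Ornstein--Uhlenbeck steps preserve $\mu$ and do not increase $W_2$. If $k$ steps of that scheme contract $W_2$ by $Ae^{-\gamma kh}$, with $\gamma h\le1$, summing the one-step errors bounds its bias by $CAh^2\sqrt d/\gamma$.

Our main result removes convexity.

\begin{theorem}\label{th:lsi}
Let $\kappa\ge1$ and suppose that $\pi$ satisfies the log-Sobolev inequality
\[
\KL(\rho\,|\,\pi)\le\frac\kappa2\,\E_\rho\Big|\nabla\log\frac{d\rho}{d\pi}\Big|^2\quad\text{for all laws }\rho .
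\]
If $h\le1/4$ and $\kappa\,(h^2\sqrt d+h)\log^3(1/h)\le c$, then for every $\nu$ and $N\ge0$,
\[
\KL(\nu Q^N\,|\,\pi)\le e^{-cN/\kappa}\,\KL(\nu\,|\,\pi)+C\kappa^2dh^4\log(1/h).
\]
Hence, for $0<\varepsilon<1$, relative entropy $\varepsilon^2$ is reached with
\[
\tilde O\big(\kappa^{3/2}d^{1/4}\varepsilon^{-1/2}+\kappa^2\big)
\]
gradient evaluations. The initial law enters only through $\log(2+\KL(\nu\,|\,\pi))$.
\end{theorem}

Finally, the cycles prevent gossip errors from growing exponentially. Each agent therefore samples the posterior itself, to any prescribed accuracy.

\begin{theorem}\label{th:net}
In the setting of Theorem \ref{th:lsi}, let $\bar x$ be the mean of $\pi$. Let $\Lambda\ge2$ bound $\KL(\nu\,|\,\pi)$, every $|\nabla U_i(\bar x)|$, and the Lipschitz constant of every $\nabla U_i$. If
\[
R\ge\frac C{\sqrt{1-\beta}}\log\frac{m\Lambda\kappa dN}{h\varepsilon},
\]
then the output of each agent in Algorithm 1 is within total variation distance $\varepsilon$ of $\nu Q^N$. In particular, each agent obtains a sample within total variation distance $\varepsilon$ of $\pi$ after
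\[
\tilde O\left(\frac{\kappa^{3/2}d^{1/4}\varepsilon^{-1/2}+\kappa^2}{\sqrt{1-\beta}}\right)
\]
rounds, in each of which it sends one vector of $\R^d$ to its neighbors.
\end{theorem}

\section{Examples}

\subsection{The Standard Gaussian}

Let $U=|x|^2/2$ and $h\le1$. The leapfrog map preserves volume and $|v|^2+|x|^2/\sigma^2$, where $\sigma^2=(1-h^2/4)^{-1}$. So every $P_k$ preserves $\pi_h=\mathcal N(0,\sigma^2I)$, and
\[
W_2(\pi_h,\pi)\ge h^2\sqrt d/8,\qquad \KL(\pi_h\,|\,\pi)\asymp dh^4 .
\]
Now start from $\mathcal N(e_1,\sigma^2I)$ and use any lengths $k_1,k_2,\dots$. The covariance stays fixed. The mean is multiplied by $\prod_i\cos(k_i\theta)$, where $\theta=2\arcsin(h/2)$. For small $\varepsilon$, reaching $W_2\le\varepsilon$ or $\KL\le\varepsilon^2$ therefore requires $h\lesssim\varepsilon^{1/2}d^{-1/4}$ and $\sum_ik_i\gtrsim1/h$. The cost $d^{1/4}\varepsilon^{-1/2}$ cannot be improved.

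\subsection{A Target on Which the Metropolis Test Is Costly}

A small oscillation in a density needs little transport to remove, but it can ruin an acceptance ratio. Oscillatory product potentials were used for lower bounds in \cite{mala,lst}, and a resonance obstruction for adjusted HMC appears in \cite{resonance}. We tune a randomly perturbed oscillator to the step size.

\begin{theorem}\label{th:lower}
Let $d$ be sufficiently large, $4\le\kappa\le\sqrt d$, and $h>0$. Let $k_1,\dots,k_S$ be trajectory lengths, possibly random but independent of the target and the chain, with
\[
\sum_ik_i\le\kappa^{5/6}d^{1/3}/(\log d)^{10}.
\]
There are a smooth $U$ with $\kappa^{-1}I\preceq\nabla^2U\preceq I$ and an initial law $\nu\le2\pi$ such that Metropolis-adjusted HMC with these lengths ends at total variation distance at least $1/4$ from $\pi$.
\end{theorem}

For fixed $\kappa$, on the same target and from the same start, the unadjusted algorithm reaches any fixed accuracy with $\tilde O(d^{1/4})$ gradients.

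\section{Perspectives and Conclusion}

A Lipschitz gradient is enough for the leapfrog method to be second-order accurate in law, with the dimension dependence of a Gaussian. This gives the $d^{1/4}$ law for unadjusted HMC, on one machine or on a network. The Metropolis test removes the bias, but at fixed accuracy it is polynomially more expensive in the worst case.

We do not claim that the powers of $\kappa$ are optimal. Our entropy and total variation bounds use the halving of trajectory lengths, and we do not know whether it can be omitted. We also do not settle the ergodicity of the particular Taylor-adjusted chain of \cite{source}.

\appendix
\section{Proofs of Theoretical Results}\label{s:proofs}

\subsection{One Leapfrog Step}

Convolving $U$ with a narrow Gaussian preserves Assumption \ref{as:lip} and approximates both $U$ and $G$ uniformly. Since $W_p$ is weakly lower semicontinuous, we may assume in this subsection that $U$ is smooth, with bounded derivatives of every order $\ge2$.

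We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The adjoints of $\nabla_x$ and $\nabla_v$ are
\[
\delta_xa=G\cdot a-\dv_xa,\qquad\delta_vb=v\cdot b-\dv_vb .
\]
For a vector field $Z=(a,b)$ put $\delta Z=\delta_xa+\delta_vb$. Write $Z\sim Z'$ if $\delta Z=\delta Z'$ weakly, that is, if $\E_\mu[\nabla f\cdot Z]=\E_\mu[\nabla f\cdot Z']$ for all $f\in C_c^\infty$. Let $\mathcal L=-\delta_x\nabla_x$ and $S_s=e^{s\mathcal L}$. These operators act componentwise and in $x$ only, so they commute with operations in $v$. We need four standard facts.

\emph{Moments.} We have $U(x-G/2)\le U(x)-3|G|^2/8$. The change of variables $x\mapsto x-G/2$ therefore gives $\E_\pi e^{3|G|^2/8}\le2^d$. Hence
\begin{equation}\label{eq:mom}
\|G\|_p+\|v\|_p\lesssim\sqrt{d+p}.
\end{equation}
This bound also passes to the limit of the smoothing.

\emph{Divergences in $L^2$.} Integration by parts gives
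$\E(\delta_xa)^2=\E[a^T\nabla^2U\,a+\operatorname{tr}((D_xa)^2)]$, and similarly in $v$. Thus
\begin{equation}\label{eq:div2}
\|\delta_xa\|_2^2\le\|a\|_2^2+\|D_xa\|_2^2,\qquad
\|\delta_vb\|_2^2\le\|b\|_2^2+\|D_vb\|_2^2 .
\end{equation}

\emph{Divergences in $L^p$.} Suppose that $\tau>0$ and $\tau\|D_vb\|_\op\le1/2$ everywhere. Change variables by $v\mapsto v\pm\tau b$, and use $\log\det(I+M)\ge\operatorname{tr}M-|M|^2$ for $\|M\|_\op\le1/2$. This gives
$\E\exp\big(\mp\tau\delta_vb-\tau^2(|b|^2+|D_vb|^2)\big)\le1$, and so
\begin{equation}\label{eq:divp}
\|\delta_vb\|_p\lesssim p/\tau+\tau\big(\|b\|_{2p}^2+\|D_vb\|_{2p}^2\big).
\end{equation}

\emph{Smoothing.} For vector-valued $F$ and $0<s\le1$,
\begin{equation}\label{eq:smooth}
|D_xS_sF|+|S_sD_xF|\lesssim s^{-1/2}\big(S_s|F|^2\big)^{1/2}.
\end{equation}
For the first term, sum over components the reverse Poincar\'e inequality $(1-e^{-2s})|\nabla S_sf|^2\le S_sf^2$, valid when $\nabla^2U\succeq-I$ \cite[Section 4.7]{bgl}. The second then follows from Jensen's inequality and Duhamel's formula
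\[
S_sD_xF=D_xS_sF+\int_0^sS_{s-a}\big(D_xS_aF\;\nabla^2U\big)\,da .
\]

\begin{proof}[Proof of Theorem \ref{th:step}]
\emph{Step 1: varying the step size.} The laws $\mu_r=(\Phi_r)_\#\mu$, $0\le r\le h$, join $\mu$ to $(\Phi_h)_\#\mu$. Let $Y_r=(D\Phi_r)^{-1}\partial_r\Phi_r$. For any field $Z_r\sim Y_r$ and any $f\in C_c^\infty$,
\[
\frac d{dr}\int f\,d\mu_r=\E_\mu[\nabla(f\circ\Phi_r)\cdot Y_r]=\E_\mu[(\nabla f\circ\Phi_r)\cdot D\Phi_r\,Z_r].
\]
So $\mu_r$ solves the continuity equation with velocity $(D\Phi_rZ_r)\circ\Phi_r^{-1}$. The $W_p$ distance between the endpoints of such a curve is at most the time integral of the $L^p(\mu_r)$ norm of its velocity \cite[Chapter 8]{ags}. Since $\|D\Phi_r\|_\op\le C$,
\begin{equation}\label{eq:speed}
W_p(\mu_h,\mu)\lesssim\int_0^h\|Z_r\|_p\,dr .
\end{equation}
The equivalence $Z_r\sim Y_r$ refers to $\mu$ for every $r$. No information about the density of $\mu_r$ is needed.

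\emph{Step 2: the field is Hamiltonian.} Write $X_K=(\nabla_vK,-\nabla_xK)$ and $x^r=x+rv-r^2G(x)/2$. The map $\Phi_r$ is the composition of the flows of $X_U$, $X_{|v|^2/2}$ and $X_U$ for times $r/2$, $r$ and $r/2$. A symplectic map $\Psi$ pulls $X_K$ back to $X_{K\circ\Psi}$. Differentiating the three factors therefore gives $Y_r=X_K$, where
\[
K=\tfrac12U(x)+\tfrac12|v-\tfrac r2G(x)|^2+\tfrac12U(x^r).
\]
Since $\delta X_H=0$, we have $Y_r\sim X_E$ for
\[
E=K-H=\tfrac12\big(U(x^r)-U(x)\big)-\tfrac r2v\cdot G+\tfrac{r^2}8|G|^2 .
\]
Let $\bar E(x)=\E_vE(x,v)$, $w=\nabla_x(E-\bar E)$ and $F=\nabla_vE$. Then
\[
X_E=(F,0)-(0,\nabla\bar E)-(0,w).
\]
We treat the three terms in turn. The first is already small, because $F=\frac r2(G(x^r)-G(x))$ satisfies
\begin{equation}\label{eq:F}
|F|\le r^2(|v|+|G|),\qquad\|D_xF\|_\op\le2r .
\end{equation}
Note also that $\E_vw=0$ and $D_vw=(D_xF)^T$.

\emph{Step 3: the mean.} We have
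\[
\nabla_xE=\tfrac12\big(I-\tfrac{r^2}2\nabla^2U\big)G(x^r)-\tfrac12G-\tfrac r2\nabla^2U\,v+\tfrac{r^2}4\nabla^2U\,G .
\]
Averaging in $v$ gives
\[
\nabla\bar E=\tfrac12\big(e^{r^2\Delta/2}G-G\big)+O\big(r^2(|G|+\sqrt d)\big).
\]
Now $e^{r^2\Delta/2}G-G=\dv M$, where $M=\int_0^{r^2/2}e^{s\Delta}\nabla^2U\,ds$ is symmetric and $\|M\|_\op\le r^2/2$. By symmetry,
\[
\delta(0,\dv M)=v\cdot\dv M=\delta(-Mv,MG).
\]
By \eqref{eq:mom}, the field $(F,0)-(0,\nabla\bar E)$ is thus equivalent to one of $L^p$ norm $O(r^2\sqrt{d+p})$.

\emph{Step 4: the fluctuation in $L^2$.} Put $\omega=(1-\mathcal L)^{-1}w$. Then
\[
\delta_vw=\delta_v\omega+\delta_x\nabla_x\delta_v\omega,
\qquad\text{so}\qquad(0,w)\sim Z:=(\nabla_x\delta_v\omega,\ \omega).
\]
Both $\omega$ and $D_x\omega$ have mean zero in $v$. By \eqref{eq:div2} and the Gaussian Poincar\'e inequality,
\[
\|Z\|_2^2\le\|\omega\|_2^2+\|D_x\omega\|_2^2+\|D_vD_x\omega\|_2^2
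\le2\sum_{i=1}^d\big(\|a_i\|_2^2+\|D_xa_i\|_2^2\big),
\]
where $a_i=\partial_{v_i}\omega$. Since $(1-\mathcal L)a_i=\nabla_xF_i$, another use of \eqref{eq:div2} gives
\[
\|a_i\|_2^2+\|D_xa_i\|_2^2=\E[F_i\,\delta_xa_i]\le\|F_i\|_2\big(\|a_i\|_2^2+\|D_xa_i\|_2^2\big)^{1/2}.
\]
Hence $\|Z\|_2^2\le2\|F\|_2^2\lesssim r^4d$. With Step 3 and \eqref{eq:speed}, this proves the $W_2$ bound.

\emph{Step 5: the fluctuation in $L^p$.} Put $w_s=S_sw$. In the variable $v$, it has mean zero and is $2r$-Lipschitz. Gaussian concentration and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:ws}
\|w_s\|_{2p}\lesssim\|D_vw_s\|_{2p}+r\sqrt p .
\end{equation}
If $p>d$, the case $s=0$ gives $\|w\|_p\lesssim r\sqrt p$, and we keep the field $(0,w)$.

Suppose $p\le d$. By \eqref{eq:mom}, \eqref{eq:smooth} and \eqref{eq:F},
\[
\|D_vw_s\|_{2p}=\|S_sD_xF\|_{2p}\lesssim b_s:=\frac{r^2\sqrt d}{\max(r,\sqrt s)}\qquad(0<s\le1).
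\]
Use \eqref{eq:ws} and \eqref{eq:divp} with $\tau=\sqrt p/(4b_s+4r\sqrt p)$ to get
\[
\|\delta_vw_s\|_p\lesssim\sqrt p\,b_s+pr .
\]
Integrating $\partial_s\delta_vw_s=-\delta_x\nabla_x\delta_vw_s$ shows that
\[
(0,w)\sim Z:=\Big(\int_0^{1/p}\nabla_xS_{s/2}\,\delta_vw_{s/2}\,ds,\ \ w_{1/p}\Big).
\]
By \eqref{eq:smooth} and \eqref{eq:ws},
\begin{align*}
\|Z\|_p&\lesssim\int_0^{1/p}\frac{\sqrt p\,b_s+pr}{\sqrt s}\,ds+b_{1/p}+r\sqrt p\\
&\lesssim\sqrt p\,\big(r^2\sqrt d\log(1/r)+r\big).
\end{align*}
With Step 3 and \eqref{eq:speed}, this proves the $W_p$ bound.
\end{proof}

The map $\Phi_h$ is $(1+Ch)$-Lipschitz. For $t=kh\le1/4$, the triangle inequality and projection onto the position therefore give
\begin{equation}\label{eq:traj}
W_2(\pi P_k,\pi)\le Cth^2\sqrt d,\qquad W_p(\pi P_k,\pi)\le Ct\sqrt p\,\lambda .
\end{equation}

\subsection{From Transport to Densities}

The next lemma is standard \cite{bez,cv}. We include its proof to make clear that it uses no third derivative.

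\begin{lemma}\label{le:two}
Let $t=kh\le1/4$. Let $e_0,\dots,e_k$ be the differences between the positions of two leapfrog trajectories whose initial velocities differ by $u$.
\begin{enumerate}
\item[(a)] If $u=-e_0/t$, then $|e_k|\le t^2|e_0|$.
\item[(b)] If $u=0$ and $U$ is $\kappa^{-1}$-strongly convex, then $|e_k|^2\le(1-t^2/(4\kappa))|e_0|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_j$ be the difference of the gradients at step $j$. Then
\[
e_l=e_0+lhu-h^2\sum_{j<l}c_{lj}g_j,\qquad c_{l0}=l/2,\quad c_{lj}=l-j\ \ (j\ge1),
\]
and $\sum_jc_{lj}=l^2/2$. In both cases this gives $\max_l|e_l|\le2|e_0|$, and (a) follows.

For (b), let $B=h^2\sum_jc_{kj}\,g_j\cdot e_j$ and $A=h^2\sum_jc_{kj}|g_j|$. Cocoercivity, $|g_j|^2\le g_j\cdot e_j$, gives $A^2\le t^2B/2$. Also $|e_l-e_0|\le A\le t^2|e_0|$ for all $l\le k$. Therefore
\[
|e_k|^2\le|e_0|^2-2B+3A^2\le|e_0|^2-B,\qquad
B\ge\frac{t^2}{2\kappa}\min_j|e_j|^2\ge\frac{t^2}{4\kappa}|e_0|^2.\qedhere
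\]
\end{proof}

We use the following form of Girsanov's theorem. Add adapted shifts $u_i$ to independent standard Gaussian vectors. The relative entropy of the shifted sequence with respect to the original is at most $\frac12\E\sum_i|u_i|^2$. If $\sum_i|u_i|^2\le b$ surely, its R\'enyi divergence of order $q>1$ is at most $qb/2$. The same statements hold for adapted drifts of Brownian motion.

\begin{lemma}\label{le:harnack}
Let $0\le j\le J$ and $t=2^jh$. For all $x,y$, all $q>1$ and all Borel sets $A$,
\begin{align*}
\KL\big(Q_j(x,\cdot)\,|\,Q_j(y,\cdot)\big)&\le|x-y|^2/t^2,\\
Q_j(x,A)&\le Q_j(y,A)^{1-1/q}\,e^{q|x-y|^2/t^2}.
\end{align*}
\end{lemma}

\begin{proof}
Run the chain from $x$ with Gaussian velocities. In all transitions but the last, give the chain from $y$ the same velocities shifted as in Lemma \ref{le:two}(a). Each transition divides the distance by at least $16$ and the duration by $2$. So the ratio of distance to duration, which is the size of the shift, falls by a factor of at least $8$.

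The last transition is a single step. If the distance before it is $|e|$, a shift of size at most $(1+h^2/2)|e|/h$ makes the two positions equal. The squared shifts sum to at most $2|x-y|^2/t^2$. Girsanov's theorem, data processing and H\"older's inequality give the claims.
\end{proof}

\begin{lemma}\label{le:stat}
Suppose that $k_ih\le1/4$ and $k_{i+1}\ge k_i/2$ for all $i$, and that $k_S=1$. Then
\[
\KL(\pi\,|\,\pi P_{k_1}\cdots P_{k_S})\le CSdh^4 .
\]
\end{lemma}

\begin{proof}
We shift the velocities of the algorithm so that its output has law exactly $\pi$. Put $t_i=k_ih$ and start from $X_1=Y_1\sim\pi$. For $i<S$, draw a fresh Gaussian $v_i$ and proceed as follows.
\begin{itemize}
\item Let $Y_i'$ be the position after $k_i$ steps from $(Y_i,v_i)$. Its law is $\pi P_{k_i}$.
\item Given $Y_i'$, draw $Y_{i+1}\sim\pi$ from the $W_2$ coupling in \eqref{eq:traj}.
\item Let $X_{i+1}$ be the position after $k_i$ steps from $(X_i,\,v_i+(Y_i-X_i)/t_i)$.
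\end{itemize}
Set $a_i=(\E|X_i-Y_i|^2)^{1/2}/t_i$. Lemma \ref{le:two}(a) gives $a_{i+1}\le a_i/8+Ch^2\sqrt d$. Hence $a_i\lesssim h^2\sqrt d$ for all $i\le S$.

For the last transition, let $s=h^2/2$ and run the diffusion $d\xi_a=-G(\xi_a)\,da+\sqrt2\,dB_a$ from $\xi_0=Y_S$. Then $\xi_s\sim\pi$, and
\[
\xi_s=X_S-sG(X_S)+\sqrt2\,\tilde B_s,
\]
where $\tilde B$ is $B$ with the drift $2^{-1/2}\big[(Y_S-X_S)/s+G(X_S)-G(\xi_a)\big]$. By \eqref{eq:mom}, $\E|\xi_a-\xi_0|^2\lesssim ad$. So the expected integral of the squared drift is $O(a_S^2+s^2d)=O(dh^4)$.

Thus $\xi_s$ is the output of the algorithm driven by the shifted velocities and by $\tilde B_s/\sqrt s$. Girsanov's theorem and data processing finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}]
By Lemma \ref{le:two}(b), $P_n$ contracts $W_2$ by a factor $e^{-c/\kappa}$. This gives existence and uniqueness of $\pi_h$. As in \cite{de}, the triangle inequality and \eqref{eq:traj} give
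\[
W_2(\rho P_n,\pi)\le e^{-c/\kappa}W_2(\rho,\pi)+Ch^2\sqrt d ,
\]
and both $W_2$ bounds follow. By Lemma \ref{le:harnack} and Pinsker's inequality,
\[
\TV(\nu P_n^NQ,\pi P_n^NQ)\lesssim W_2(\nu P_n^N,\pi P_n^N)\le e^{-cN/\kappa}W_2(\nu,\pi).
\]
Finally, bound $\TV(\pi P_n^NQ,\pi)$ by Lemma \ref{le:stat} with $S=N+J+1$.
\end{proof}

\subsection{Nonconvex Potentials from a Cold Start}

Put $\ell=\log(1/h)$. The law $\pi Q$ has a positive density $g$ with respect to $\pi$, because the last transition is Gaussian. We first bound the upper tail of $g$.

\begin{lemma}\label{le:tail}
If $\ell\lambda\le c$, then $\pi Q(\log g>u)\le\lambda^{-1}e^{-cu/(\ell\lambda)}$ for all $u>0$.
\end{lemma}

\begin{proof}
Fix $A$ with $\pi(A)>0$. Set $\alpha_{-1}=\pi(A)$ and $\alpha_j=\pi Q_j(A)$. We claim that for $0\le j\le J$ and $p\ge2$,
\begin{equation}\label{eq:alpha}
\alpha_j\le e^{-p}+\alpha_{j-1}^{1-\lambda}\,e^{Cp\lambda}.
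\end{equation}
For $j\ge1$, couple $X\sim\pi P_{2^j}$ with $Y\sim\pi$ by the $W_p$ bound in \eqref{eq:traj}. By Markov's inequality, $|X-Y|\le C2^jh\sqrt p\,\lambda$ outside probability $e^{-p}$. Since $\alpha_j=\E\,Q_{j-1}(X,A)$, Lemma \ref{le:harnack} with $q=1/\lambda$ and Jensen's inequality prove \eqref{eq:alpha}.

For $j=0$, let $\mathbb P$ be the law of the path $X_a=X_0-aG(X_0)+\sqrt2B_a$, $a\le h^2/2$, with $X_0\sim\pi$. Its endpoint has law $\pi P_1$. Let $\mathbb P'$ be the law of the stationary Langevin diffusion on the same interval. Girsanov's theorem gives
\[
\frac{d\mathbb P'}{d\mathbb P}=e^{M-\langle M\rangle/2},\qquad
\langle M\rangle=\frac12\int_0^{h^2/2}|G(X_a)-G(X_0)|^2\,da,
\]
where $M$ is the terminal value of a continuous martingale. By \eqref{eq:mom} and Doob's inequality, the event $\Omega=\{\langle M\rangle\le b\}$ has $\mathbb P$-probability at least $1-e^{-p}$ for $b=Ch^4(d+p)\lesssim p\lambda^2$. The exponential supermartingale bound gives
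\[
\E_{\mathbb P}\big[1_\Omega\,(d\mathbb P'/d\mathbb P)^{1-q}\big]\le e^{q(q-1)b/2}.
\]
H\"older's inequality with $q=1/\lambda$ now proves \eqref{eq:alpha} for $j=0$.

Put $p_j=\log(1/(\lambda\alpha_j))\ge2$ and take $p=p_{j-1}$ in \eqref{eq:alpha}. This yields $\alpha_j\le\alpha_{j-1}e^{C\lambda p_{j-1}}$, that is, $p_j\ge(1-C\lambda)p_{j-1}$. Hence $p_J\ge(1-\eta)p_{-1}$ with $\eta=C\ell\lambda\le1/2$.

For $A=\{\log g>u\}$ we also have $p_{-1}\ge p_J+u$. Therefore $p_J\ge u/(2\eta)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lsi}]
Let $\KL(\rho\,|\,\pi)<\infty$. For any law $\rho'$,
\begin{equation}\label{eq:shift}
\KL(\rho Q\,|\,\pi Q)\le\KL(\rho'\,|\,\pi)+64\,W_2^2(\rho,\rho').
\end{equation}
To see this, couple $X\sim\rho$ and $X'\sim\rho'$ optimally and draw $Z\sim Q(X,\cdot)$. Compare the law of $(X',Z)$ with $\pi(dx')Q(x',dz)$. The chain rule, convexity and Lemma \ref{le:harnack} bound their relative entropy by the right side. This is the shifted chain rule of \cite{ac}.

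Take $\rho'=\rho S_s$ with $s=1/128$, and let $D=\KL(\rho\,|\,\pi)-\KL(\rho'\,|\,\pi)$. Along the Langevin flow, the Fisher information is both the rate of entropy decrease and the squared Wasserstein speed \cite{ov,ags}. So $W_2^2(\rho,\rho')\le sD$, and the log-Sobolev inequality gives $D\ge(1-e^{-2s/\kappa})\KL(\rho\,|\,\pi)$. By \eqref{eq:shift},
\begin{equation}\label{eq:sdpi}
\KL(\rho Q\,|\,\pi Q)\le\KL(\rho\,|\,\pi)-D/2\le(1-c_0/\kappa)\,\KL(\rho\,|\,\pi)
\end{equation}
for a universal $c_0\in(0,1)$.

It remains to replace $\pi Q$ by $\pi$. Let $q=2\kappa/c_0$. Applying the Donsker--Varadhan inequality to $q\log g$ gives
\begin{equation}\label{eq:dv}
\KL(\rho Q\,|\,\pi)\le\Big(1+\frac1q\Big)\KL(\rho Q\,|\,\pi Q)+\frac1q\log\E_\pi g^{q+1}.
\end{equation}
Since $\E_\pi g=1$,
\[
\E_\pi g^{q+1}-1=\E_\pi\big[g^{q+1}-1-(q+1)(g-1)\big].
\]
On $\{g\le e^{1/q}\}$ the integrand is at most $Cq^2(\sqrt g-1)^2$, by Taylor's theorem. By Lemma \ref{le:stat},
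\[
\E_\pi(\sqrt g-1)^2\le\KL(\pi\,|\,\pi Q)\lesssim\ell dh^4.
\]
The complement contributes at most $\E_{\pi Q}[g^q;\ \log g>1/q]$. The hypothesis on $h$ makes $q\ell^2\lambda$ smaller than any prescribed constant. Integrating the tail bound of Lemma \ref{le:tail}, and using $\lambda\ge h$, bounds this contribution by
\[
C\lambda^{-1}e^{-c/(q\ell\lambda)}\le Ch^4.
\]
Thus $\log\E_\pi g^{q+1}\lesssim q^2\ell dh^4$. By \eqref{eq:sdpi} and \eqref{eq:dv},
\[
\KL(\rho Q\,|\,\pi)\le\Big(1-\frac{c_0}{2\kappa}\Big)\KL(\rho\,|\,\pi)+C\kappa\ell dh^4 .
\]
Iteration proves the entropy bound. For the cost, take $N=\tilde O(\kappa)$ and $1/h=\tilde O(\kappa^{1/2}d^{1/4}\varepsilon^{-1/2}+\kappa)$.
\end{proof}

\subsection{Coupling an Agent to the Centralized Chain}

\begin{proof}[Proof of Theorem \ref{th:net}]
By \eqref{eq:gossip}, $\sum_l|\widehat{\mathbf W}_{il}-1/m|\le\vartheta:=2\sqrt m\,e^{-R\sqrt{1-\beta}}$ for every $i$. Fix an agent $i$ and start the centralized chain at the same point. Use the same velocities, except in the last transition of each cycle. In that transition, agent $i$ and the centralized chain both have conditionally Gaussian positions with covariance $h^2I$, and we couple them maximally.

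By Theorem \ref{th:lsi}, $\KL(\nu Q^k\,|\,\pi)\lesssim\Lambda$ for all $k$. The log-Sobolev inequality implies $W_2^2(\cdot,\pi)\le2\kappa\,\KL(\cdot\,|\,\pi)$ and $\E_\pi|x-\bar x|^2\le\kappa d$ \cite{ov}. So there is a $B\ge\Lambda$, polynomial in $\Lambda\kappa dN/(h\varepsilon)$, such that two things hold with probability at least $1-\varepsilon/2$. Every centralized cycle starts within $B$ of $\bar x$, and all drawn velocities have norm at most $B$.

We argue up to the first failure of these bounds or of a maximal coupling. A cycle has total duration at most $1/2$, so by Gronwall's inequality the centralized trajectory stays within $CB$ of $\bar x$. As long as all agents are within distance $1$ of that trajectory, the following hold.
\begin{enumerate}
\item All local gradients are bounded by $\Gamma=C\Lambda B$.
\item The forces of any two agents differ by at most $2\vartheta\Gamma$. They use the same velocities, so their positions differ by at most $N\vartheta\Gamma$ throughout the run.
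\item Hence $|f_i-G(x_i)|\le2\Lambda N\vartheta\Gamma$.
\item Agent $i$ and the centralized chain agree at the start of the cycle. By Gronwall's inequality they stay within $C\Lambda N\vartheta\Gamma$ of each other before the last transition, and so do the two Gaussian means of that transition.
\end{enumerate}
Our choice of $R$ ensures $\vartheta\le c\varepsilon h/(\Lambda N^2\Gamma)$. By induction over the steps, the agents then do stay within distance $1$. Each maximal coupling fails with probability at most $C\Lambda N\vartheta\Gamma/h\le\varepsilon/(2N)$. A union bound proves the first claim. The second follows from Theorem \ref{th:lsi} and Pinsker's inequality.
\end{proof}

\subsection{The Lower Bound with the Metropolis Test}

\begin{proof}[Proof of Theorem \ref{th:lower}]
In this proof $\ell=\log d$. Take
\[
U(x)=\frac{x_1^2}{2\kappa}+\sum_{i\ge2}V_i(x_i),\qquad\nu=\pi(\,\cdot\mid x_1>0),
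\]
where the $V_i$ are independent copies of a random potential $V$ with $1/4\le V''\le1$. It suffices to show that the \emph{stationary} chain starts and ends with different signs of $x_1$ with probability $o(1)$, on average over the $V_i$. For some realization, the chain started from $\nu$ then gives mass $o(1)$ to $\{x_1<0\}$. We condition on the lengths, whose sum is at most $d^{3/4}$.

Call a length $k$ \emph{short} if $h\le\ell^5(\kappa d)^{-1/3}$, or if both $h<\ell d^{-1/6}$ and $kh^2\le\ell^9\kappa^{1/6}d^{-1/3}$. Otherwise call it \emph{long}. If $h\le\ell^5(\kappa d)^{-1/3}$, every length is short and we take $V=x^2/2$.

\emph{Step 1: short trajectories move $x_1$ little.} Let $y=x_1/\sqrt\kappa$ and $\alpha_i=k_ih/\sqrt\kappa$. The bound on $\sum_ik_i$ gives $\sum_{\text{short}}\alpha_i^2\le1/\ell$. A short proposal has
\[
y'-y=O(\alpha_i^2)\,y+O(\alpha_i)\,v_1
\]
with deterministic coefficients. It contributes $h^2(y'^2-y^2)/(8\kappa)$ to $\Delta H$. Omitting this contribution changes the acceptance probability by at most its absolute value, and makes that probability independent of $v_1$. So the increment of $y$ has $L^2$ norm $O(\alpha_i)$, and its conditional mean has $L^2$ norm $O(\alpha_i^2)$. By the Doob decomposition, the short increments sum to $O(\ell^{-1/2})$ in $L^2$.

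It remains to show that all long proposals are rejected. Let $\Delta$ be the energy error of one coordinate with potential $V$. Volume preservation gives $\E e^{-\Delta}=1$, so
\[
\E e^{-\Delta/2}=1-b,\qquad b=\tfrac12\E(1-e^{-\Delta/2})^2\gtrsim\E\min(1,\Delta^2).
\]
Here $\E$ includes the choice of $V$. Since $\min(1,e^{-\Delta H})\le e^{-\Delta H/2}$, the mean acceptance probability is at most $(1-b)^{d-1}$. By a union bound, it is enough to prove $b\gtrsim\ell^2/d$ for every long $k\le d^{3/4}$.

\emph{Step 2: $h\ge\ell d^{-1/6}$.} Let $V=\omega^2x^2/2$ with $\omega$ uniform on $[1/2,1]$. In the coordinates $(\omega x,v)$, the matrix of $k$ leapfrog steps has determinant one and equal diagonal entries. Its off-diagonal entries sum to
\[
\xi=\tfrac14(\omega h)^3\,\mathsf U_{k-1}(1-\omega^2h^2/2),
\]
where $\mathsf U_{k-1}$ is the Chebyshev polynomial of the second kind. A Gaussian integral gives $\E[e^{-\Delta/2}\mid\omega]=(1+\xi^2/4)^{-1/2}$.

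We have $|\mathsf U_{k-1}|\ge c$ with probability at least $c$. If $h\ge3$, this holds for $\omega\ge2/3$, where the argument is at most $-1$. If $h<3$, restrict to $\omega\le0.6$. Then $\mathsf U_{k-1}=\sin(k\theta)/\sin\theta$, where $\theta=2\arcsin(\omega h/2)\asymp h$ has density $\asymp1/h$ on an interval of length $\asymp h$. Either $k\theta\le\pi/2$ throughout, and $\mathsf U_{k-1}\ge1$, or $k\theta$ sweeps an interval of length at least $c$. Hence $b\gtrsim\min(1,h^6)\ge\ell^6/d$.

\emph{Step 3: the potential for $\ell^5(\kappa d)^{-1/3}<h<\ell d^{-1/6}$.} Choose an integer $T\asymp1/h$ such that $\omega=(2/h)\sin(\pi/T)$ has $\omega^2\in[0.4,0.6]$, and let $\theta=2\pi/T$. Fix a nonzero smooth function $\chi$ supported in $(0,1)$ with $|\chi''|\le0.1$. With $w=c_1h$ for a small constant $c_1$, set
\[
V(x)=\tfrac12\omega^2x^2+a\,\psi(x),\qquad\psi(x)=w^2\sum_{j\in\mathbb Z}s_j\,\chi(x/w-j-\sigma).
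\]
The signs $s_j$, the shift $\sigma\in[0,1]$ and the amplitude $a\in\{2^{-j}:0\le j\le3\ell\}$ are independent and uniform. We call the intervals $w(j+\sigma+[0,1))$ cells.

For a long $k$ put $m_k=h^2\sqrt{k(1+kh)}$. The definition of a long length and $\kappa\le\sqrt d$ give
\begin{equation}\label{eq:long}
k\ge\ell^7,\qquad h^2\ge\ell^{10}/d,\qquad m_k^2\ge(kh^2)^2h\ge\ell^{10}/d .
\end{equation}
With probability at least $c/\ell$ we have $a\asymp\ell^{-3}\min(1,h/m_k)$. Fix such an $a$. We will show that $|\Delta|\gtrsim am_k$ with probability at least $c$. By \eqref{eq:long} this gives
$b\gtrsim\ell^{-7}\min(m_k,h)^2\ge\ell^3/d$, as required.

\emph{Step 4: linearization.} Let $\tilde\omega=\omega\sqrt{1-\omega^2h^2/4}$ and $\zeta=\tilde\omega x+\mathrm iv$. When $a=0$, a leapfrog step multiplies $\zeta$ by $e^{-\mathrm i\theta}$, so all orbits have period $T$. In general, $z_j=e^{\mathrm ij\theta}\zeta_j$ satisfies
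\[
z_r-z_0=-\mathrm iah\sideset{}{'}\sum_{j=0}^re^{\mathrm ij\theta}\,\psi'\big(\operatorname{Re}(e^{-\mathrm ij\theta}z_j)/\tilde\omega\big),
\]
where the prime halves the two end terms. Let $aF_r(z)$ be the right side with every $z_j$ replaced by $z$. We restrict to initial conditions with
\[
1\le|z_0|\le2,\qquad\phi:=\arg z_0\in[\pi/3,2\pi/3],\qquad2\phi/\theta\bmod1\in[1/4,3/4].
\]
This set has stationary probability at least $c$, with density bounded below uniformly in $V$. So we may fix $z_0$ in it and use only the randomness of $\psi$.

Let $|z-z_0|\le h$ and $1\le r\le T$. Among the positions $\operatorname{Re}(e^{-\mathrm ij\theta}z)/\tilde\omega$, $0\le j\le r$, at most $Cr\ell$ ordered pairs share a cell. Indeed, for $r\le T/12$ consecutive positions are monotone and $\asymp h$ apart. For larger $r$, a position $l$ steps from a turning point shares its cell with $O(\min(h^{-1/2},1/(lh)))$ positions, and these numbers sum to $O(T\ell)$.

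We have $|\psi'|\lesssim h$, $|\psi''|\lesssim1$ and $|\psi'''|\lesssim1/h$. Apply Hoeffding's inequality to the signs, with a union bound over $r$ and a net of spacing $d^{-2}$. With probability $1-o(1)$,
\[
|F_r(z)|\lesssim\ell h^2\sqrt r,\qquad|DF_r(z)|\lesssim\ell h\sqrt r\qquad(r\le T,\ |z-z_0|\le h).
\]
Divide the $k$ steps into full periods and a remainder. The quantities $h^2\sqrt r$, over these blocks of length $r$, sum to $O(m_k)$. Consider a block that starts at $z$ with $|z-z_0|\le h$. Freezing $z_j$ at $z$ causes an error of at most $Ca\max_j|z_j-z|$. Since $a$ is small, the increment over the block is
\[
aF_r(z)+O(a^2\ell h^2\sqrt r).
\]
By induction over the blocks, the total displacement is $O(a\ell m_k)=O(h/\ell^2)$, so every block starts within $h$ of $z_0$. Replacing each starting point by $z_0$ costs $O(a^2\ell^2m_k^2/h)$ in total. By periodicity and the choice of $a$,
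\[
z_k-z_0=aF_k(z_0)+O(am_k/\ell).
\]
Along this orbit the energy is $|\zeta|^2/2+O(h^2)$. By \eqref{eq:long} and $h<\ell d^{-1/6}$, we have $h^2=o(am_k)$. Also $|z_k-z_0|^2=o(am_k)$. Writing $(x_j^0,v_j^0)$ for the unperturbed orbit, we obtain
\begin{equation}\label{eq:lin}
\Delta=-ah\sideset{}{'}\sum_{j=0}^kv_j^0\,\psi'(x_j^0)+o(am_k).
\end{equation}

\emph{Step 5: the linear term is large.} Let $1\le j\le\min(k-1,T/12)$. Then $v_j^0\ge1/2$. The condition on $2\phi/\theta$ places $x_j^0$ at distance at least $ch$ from the position of every other point of the periodic orbit. For small $c_1$ it is therefore alone in its cell, which is visited $\asymp1+kh$ times.

Given $\sigma$, the main term of \eqref{eq:lin} is thus a Rademacher sum of variance at least
\[
c\,a^2h^4(1+kh)^2\sum_{1\le j\le\min(k-1,T/12)}\chi'\big((x_j^0/w-\sigma)\bmod1\big)^2 .
\]
The summands are bounded and have mean $\int\chi'^2>0$. So with probability at least $c$ over $\sigma$, the variance is at least $ca^2m_k^2$. The Paley--Zygmund inequality now gives $|\Delta|\gtrsim am_k$ with probability at least $c$.
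\end{proof}

\end{document}
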